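\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bg}{\mathbf{g}}

\title{\bf A duality principle with no gap for inextensible plates on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article constructs a concave dual formulation for Kirchhoff's non-linear bending model of an inextensible plate with a bounded convex middle surface.

We first show that the usual dual formulation of the von K\'arm\'an plate, whose unknown is the membrane stress, can be wrong by an arbitrarily large factor, even for a clamped plate under a smooth transverse load. We then replace the stress by a potential, which depends on a half-plane and a rigid motion and obeys pointwise linear inequalities. The main result is that this dual problem for the inextensible plate has no duality gap. It holds for non-negative, lower semicontinuous, coercive energy densities which are convex in the curvature, with no smallness or stability hypothesis.

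Two applications follow. One is an exact dual formula for the large load limit of a free convex von K\'arm\'an plate under a self-equilibrated transverse load. The other is, for each $m\geq 3$, an explicit global minimizer with $m$ curled flaps for a disc with a coated rim of suitable width.
\end{abstract}

\section{Introduction}

We look for a concave dual problem whose value is the minimum energy of a non-linear plate, for loads of any size. For the von K\'arm\'an model, the principles in \cite{Te,Gao,Bo} reach the minimum when the membrane stress of an equilibrium passes a positivity test. Theorem \ref{t:gap} shows that otherwise they may miss even its order of magnitude. The cause is that a stress multiplier does not detect that an unstretched plate is developable. We therefore build a dual problem on developability itself. Our main result, Theorem \ref{t:main}, says that this problem is exact for inextensible plates on convex domains, under hypotheses (W1) and (W2) below.

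We begin with the primal formulation. Except in Section \ref{s:gap}, the middle surface $\Omega\subset\R^2$ is open, bounded and convex. We identify $\R^2$ with the plane $z_3=0$ of $\R^3$. The admissible deformations are the isometric immersions
$$U=U(\Omega)=\{y\in W^{2,2}(\Omega;\R^3)\;:\;\nabla y^T\nabla y=\mathrm{Id}\}.$$
The normal, the frame and the curvature tensor of $y\in U$ are
$$\nu=y_{,1}\times y_{,2},\qquad R_y=(y_{,1}\,|\,y_{,2}\,|\,\nu)\in SO(3),\qquad (B_y)_{\alpha\beta}=y_{,\alpha\beta}\cdot\nu .$$
They satisfy $y_{,\alpha\beta}=(B_y)_{\alpha\beta}\,\nu$ and $\partial_e\nu=-R_yB_ye$ for $e\in\R^2$.

Let $G$ be the group of orientation preserving rigid motions of $\R^3$, regarded as a submanifold of the space of affine maps. The rigid motion tangent to $y$ at $x$ is
$$A_y(x)\in G,\qquad A_y(x):z\mapsto y(x)+R_y(x)(z-x).$$
Differentiation gives
\begin{equation}\label{e:dA}
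\partial_eA_y(x)=R_y(x)\,X_{x,\,B_y(x)e},\qquad\text{where}\quad X_{x,b}(z)=\big(b\cdot(z-x)\big)e_3-z_3\,b .
\end{equation}
For a unit vector $b$, the field $X_{x,b}$ generates the rotations about the line of $\R^2$ which passes through $x$ and is orthogonal to $b$.

With $\mathbb S$ the space of symmetric $2\times2$ matrices, the energy is
$$J(y)=\int_\Omega W\big(x,A_y(x),B_y(x)\big)\,dx,\qquad W:\Omega\times G\times\mathbb S\to[0,+\infty].$$
In $W(x,A,B)$ the point $A(x)$ is the position of the particle $x$. Our hypotheses are, for some $a_0,a_1>0$:
\begin{itemize}
\item[(W1)] $W$ is lower semicontinuous, convex in $B$, and $W(x,A,B)\geq a_0|B|^2-a_1$;
\item[(W2)] either $W(x,A,B)\geq a_0|A(x)|^2-a_1$, or $W$ does not depend on $A$.
\end{itemize}
The model case is
$$W=\tfrac12\DD\big(B-Z(x)\big):\big(B-Z(x)\big)-f(x)\cdot A(x)+C,$$
where $\DD$ is a positive definite bending tensor, and the spontaneous curvature $Z$ and the dead load $f$ are continuous on $\overline\Omega$. Constraints are imposed through the value $+\infty$. To clamp the plate to a continuous map $y_0$ on an open part of $\Omega$, we put $W=+\infty$ when $x$ is in that part and $A(x)\neq y_0(x)$. An open obstacle in $\R^3$ is treated in the same way. A clamped plate stays in a fixed closed ball, so we may also put $W=+\infty$ when $A(x)$ is outside this ball. Then (W1) and (W2) hold for large $C$.

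A \emph{chord} is a non-empty intersection of $\Omega$ with a line. The following theorem is due to Kirchheim \cite{Ki} and Pakzad \cite{Pa}; see also \cite{MP,Ho1}.

\begin{thm}\label{t:dev}
Let $y\in U$, or let $y\in W^{2,2}(\Omega)$ be a scalar function with $\det\nabla^2y=0$. Then $\nabla y$ is continuous in $\Omega$. Every point of $\Omega$ has a neighbourhood on which $\nabla y$ is constant, or lies on a chord on which $\nabla y$ is constant.
\end{thm}

Points of the first kind are called \emph{flat}, and a chord on which $\nabla y$ is constant is called a \emph{ruling}. For $y\in U$, the motion $A_y$ is constant on each ruling.

We also use the basic theorem on Young measures \cite{FL}. Suppose $\xi_j\to\xi$ a.e.\ and $B_j\rightharpoonup B$ in $L^2$ on a bounded set. Then, along a subsequence, there are probability measures $\mu_x$ with barycentre $B(x)$ such that
\begin{equation}\label{e:ym}
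\liminf_j\int F(\xi_j,B_j)\,dx\geq\iint F(\xi(x),B')\,d\mu_x(B')\,dx
\end{equation}
for all lower semicontinuous $F\geq0$. If $F$ is convex in its last variable, the right side is at least $\int F(\xi,B)\,dx$.

\begin{remark}
Regarding earlier work, complementary energy principles for von K\'arm\'an plates are developed in \cite{Te,GS,Gao}, and our starting point is Botelho's article \cite{Bo}. The inextensible model is derived from three dimensional elasticity in \cite{FJM1}. Integrating its energy along the rulings is classical. For small deflections it underlies Mansfield's theory \cite{Ma}, in which the rulings maximize the strain energy; Theorem \ref{t:vk} gives an exact dual of that maximization. For large deflections, this reduction is used to obtain equilibrium equations in \cite{Ho2,CFF}. Global minimizers have been found by pointwise minimization for constant spontaneous curvatures \cite{Sc} and for some piecewise constant ones \cite{ALL}, whereas gradient flows such as \cite{BBN} may stop at other equilibria.

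Three ideas are borrowed from elsewhere. Duality with smooth subsolutions of a Hamilton--Jacobi inequality is known in the control of ordinary differential equations \cite{Vi}. Our smoothing adapts Krylov's shaking of the coefficients \cite{Kr}. Section \ref{s:gap} uses the flexibility of sheets in higher codimension \cite{Na,VWKG}. For multiple integrals, the known linear dual problems with pointwise constraints are exact for special classes \cite{FT,HKKS}, but not in general \cite{FT}. We know of no earlier exact concave dual formulation for Kirchhoff's model.
\end{remark}

\section{The gap of the dual formulation in the membrane stress}\label{s:gap}

In this section $\Omega$ is any bounded Lipschitz domain, and $\CC,\DD$ are constant, symmetric, positive definite tensors on $\mathbb S$. The von K\'arm\'an energy under a transverse load $P$ is
$$E_P(u,w)=\int_\Omega\Big(\tfrac12\CC\gamma:\gamma+\tfrac12\DD\nabla^2w:\nabla^2w-Pw\Big)dx,\qquad \gamma=e(u)+\tfrac12\nabla w\otimes\nabla w,$$
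where $e(u)$ is the symmetric gradient. The pair $(u,w)$ ranges over $W_0^{1,2}(\Omega;\R^2)\times W_0^{2,2}(\Omega)$ for the clamped plate, and over $W^{1,2}(\Omega;\R^2)\times W^{2,2}(\Omega)$ for the free plate. For a stress $N\in L^2(\Omega;\mathbb S)$ put
\begin{align*}
\mathcal L_P(u,w,N)&=\int_\Omega\Big(N:\gamma-\tfrac12\CC^{-1}N:N+\tfrac12\DD\nabla^2w:\nabla^2w-Pw\Big)dx,\\
E_P^*(N)&=\inf_{(u,w)}\mathcal L_P(u,w,N).
\end{align*}
Since $E_P=\sup_N\mathcal L_P$, we have $\sup E_P^*\leq\inf E_P$. The first estimates in the proof of \cite[Theorem 2.1]{Bo} show that the dual functional of that article is at most $E_P^*(N)$, so the next result applies to it too.

\begin{thm}\label{t:gap}
For every $\Lambda>1$ there is $P\in C_c^\infty(\Omega)$ such that, for the clamped plate,
$$\sup_NE_P^*(N)\leq\Lambda\inf_{(u,w)}E_P(u,w)<0 .$$
For the free plate the same inequalities hold for all the loads $\lambda P$ with $\lambda\geq1$.
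\end{thm}

\begin{proof}
If $P\neq0$, testing with $(0,tw)$ for small $t$ gives $\inf E_P<0$. Assume $0\in\Omega$, and let $D_r$ be the disc of radius $r$ about $0$. The substitution
$$(u,w,N,P)\mapsto\big(Lu(Lx),\,w(Lx),\,L^2N(Lx),\,L^4P(Lx)\big)$$
takes fields on $L\Omega$ to fields on $\Omega$, and multiplies $E_P$ and $\mathcal L_P$ by $L^2$. So we may replace $\Omega$ by a dilate which contains any prescribed disc.

\emph{Step 1: five deflections whose strains almost cancel.} For $R\geq1$ we construct $u\in C_c^\infty(\R^2;\R^2)$ and $w_1,\dots,w_5\in C_c^\infty(\R^2)$ such that $S=e(u)+\frac12\sum_i\nabla w_i\otimes\nabla w_i$ satisfies
\begin{equation}\label{e:five}
\int_{\R^2}|S|^2dx\leq CR^{-1/5},\qquad\sum_i\int_{\R^2}\DD\nabla^2w_i:\nabla^2w_i\,dx\leq C_1,
\end{equation}
with constants independent of $R$.

Fix a smooth $\phi_0$ with $\phi_0=0$ on $[0,1]$, $\phi_0=\pi/2$ on $[100,\infty)$ and $0\leq r\phi_0'\leq1/2$. Fix a smooth $\chi_0:\R\to[0,1]$ with $\chi_0=1$ on $(-\infty,0]$ and $\chi_0=0$ on $[1,\infty)$. Let $k=\lceil R^{3/10}\rceil$. In polar coordinates $(r,\vartheta)$ set
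\begin{gather*}
\phi=\phi_0\Big(\frac rR\Big),\qquad\psi=\chi_0\Big(\frac r{100R}-1\Big),\qquad\zeta=\chi_0\Big(\frac1{k^2}\log\frac r{200R}\Big),\\
q_0=\frac{r^3}{(1+r^2)^{7/5}},\qquad q_1=\int_0^r\psi^2q_0'\,dr,\qquad q=\zeta^2q_1,\\
f=\frac{\sqrt{2rq}}2\cos\phi,\qquad g=\frac{\sqrt{2rq}}k\sin\phi .
\end{gather*}
We have $q=q_0$ and $\psi=1$ on the support of $f$, and $b=rq_0'/q_0$ takes values in $(1/5,3]$. Thus
$$2q_0'-f'^2=\frac{2q_0}r\Big[b-\frac14\Big(\frac{1+b}2\cos\phi-r\phi'\sin\phi\Big)^2\Big],$$
and the square bracket is at least $b-(1+b)^2/16>1/10$. Define
$$u=-q\,\frac xr,\quad w_1=-\int_r^\infty\psi\sqrt{2q_0'-f'^2}\,dr,\quad w_2+iw_3=fe^{2i\vartheta},\quad w_4+iw_5=ge^{ik\vartheta}.$$
These fields have compact support. They are smooth at the origin, where $q/r$, $w_1'/r$ and $f/r^2$ are smooth functions of $r^2$. We find $S_{r\vartheta}=0$ and
$$S_{\vartheta\vartheta}=-\frac qr+\frac{4f^2+k^2g^2}{2r^2}=0,\qquad S_{rr}=-q'+\frac{w_1'^2+f'^2+g'^2}2=\frac{g'^2}2-(\zeta^2)'q_1 .$$
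Both $S_{rr}$ and $g$ vanish unless $R\leq r\leq200Re^{k^2}$. There $q_1$ is comparable to $R^{1/5}$, and
$$|g^{(j)}|\leq Ck^{-1}R^{1/10}r^{1/2-j}\quad(j=0,1,2),\qquad|S_{rr}|\leq CR^{1/5}k^{-2}r^{-1}.$$
Hence $\int|S|^2\leq CR^{2/5}k^{-2}$, and $\int|\nabla^2w_i|^2\leq Ck^2R^{-4/5}$ for $i=4,5$. For $i\leq3$ we have $|\nabla^2w_i|\leq C(1+r)^{-7/5}$, which is square integrable. This proves \eqref{e:five}.

We also allow $R=\infty$, meaning $\phi=0$, $\psi=\zeta=1$ and $w_1=\int_0^r\sqrt{2q_0'-f'^2}\,dr$. The supports are then not compact, but $S=0$ and the second bound in \eqref{e:five} still holds.

On $D_1$ the function $w_1$ is radial, not constant, and independent of $R$ up to an additive constant. Fix a radial $p\in C_c^\infty(D_1)$ with $\int p=0$ and $\int pw_1=1$. It is orthogonal to all affine functions.

\emph{Step 2: a single deflection cannot do the same.} We claim that for each $\varepsilon>0$ there is $j$ such that, for both boundary conditions,
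\begin{equation}\label{e:scalar}
\inf E_{\lambda p}\geq-\varepsilon\lambda^2\qquad\text{whenever }\lambda\geq j\text{ and }\Omega\supset D_j .
\end{equation}
Otherwise, after dividing $u$ by $\lambda^2$ and $w$ by $\lambda$, we get for every $j$ a pair $(u_j,v_j)$, with strain $\gamma_j$, such that
$$\int_{D_j}\Big(\frac{j^2}2\CC\gamma_j:\gamma_j+\frac12\DD\nabla^2v_j:\nabla^2v_j\Big)dx+\varepsilon<\int pv_j\,dx\leq C\|\nabla^2v_j\|_{L^2(D_1)} .$$
So $\|\nabla^2v_j\|_{L^2(D_j)}\leq C$ and $\|\gamma_j\|_{L^2(D_j)}\to0$. Recall that every strain satisfies
\begin{equation}\label{e:gauss}
\gamma_{11,22}+\gamma_{22,11}-2\gamma_{12,12}=-\det\nabla^2w
\end{equation}
in the sense of distributions. After subtracting affine functions, a subsequence of $v_j$ converges weakly in $W^{2,2}_{loc}(\R^2)$, and strongly in $W^{1,2}_{loc}(\R^2)$. By \eqref{e:gauss} the limit $v$ satisfies $\det\nabla^2v=0$. Also $\nabla^2v\in L^2(\R^2)$ and $\int pv\geq\varepsilon$.

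In particular $\nabla v$ is not constant. Being continuous, it takes uncountably many values, and only countably many of them at flat points. By Theorem \ref{t:dev} on larger and larger discs, each non-flat point lies on a whole line on which $\nabla v$ is constant. Two such lines with different values of $\nabla v$ are parallel, and $\int|\nabla^2v|^2$ is infinite on the strip between them. This contradiction proves \eqref{e:scalar}.

\emph{Step 3: conclusion.} If $E_{\lambda p}^*(N)>-\infty$, the quadratic form
$$\mathcal Q_N(w)=\frac12\int_\Omega\big(\DD\nabla^2w:\nabla^2w+N\nabla w\cdot\nabla w\big)dx$$
is non-negative on admissible deflections. If the fields of Step 1 are admissible, then with $t=\lambda/C_1$,
$$E_{\lambda p}^*(N)\leq\mathcal L_{\lambda p}(t^2u,tw_1,N)+\sum_{i=2}^5\mathcal Q_N(tw_i)\leq\frac{t^4}2\int\CC S:S\,dx-\frac{\lambda^2}{2C_1}.$$
Take $\varepsilon=1/(4\Lambda C_1)$, the corresponding $j$, and $P=jp$. For the clamped plate put $\lambda=j$, choose $R$ so large that the term containing $S$ is at most $\lambda^2/(4C_1)$, and dilate $\Omega$ until it contains $D_j$ and the supports of the fields. For the free plate on the same domain, use $R=\infty$ and any $\lambda\geq j$. In both cases \eqref{e:scalar} gives
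$$\sup E_{\lambda p}^*\leq-\Lambda\varepsilon\lambda^2\leq\Lambda\inf E_{\lambda p}.\qedhere$$
\end{proof}

\section{A dual formulation over chords and a sufficient condition for global optimality}

We return to the functional $J$ on a convex domain. Let $\HH\cong S^1\times\R$ be the manifold of open half-planes $H=\{x\cdot n>p\}$, and write $-H=\{x\cdot n<p\}$. We say that $H$ \emph{cuts} $\Omega$ if $\ell_H=\Omega\cap\partial H$ is not empty. Given $H$, we parametrize $\partial H$ by arc length as $x(s)$, write points of the plane as $x(s)+rn$, and put $X_H=X_{x(s),n}$, which does not depend on $s$.

The dual variable is a function $\Phi\in C^1(\HH\times G)$, which we call a potential. The number $\Phi(H,A)$ will be a lower bound for the energy in $\Omega\cap H$ when $\ell_H$ is a ruling with tangent motion $A$. We need two derivatives of $\Phi$. The first moves the line with a normal velocity $\rho(s)$, affine in $s$, and the second folds the plate about the line:
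\begin{align*}
\partial_\rho\Phi(H,A)&=\frac d{dt}\Phi(H_t,A)\Big|_{t=0},\qquad H_t=\{x(s)+rn\;:\;r>t\rho(s)\},\\
\partial_\theta\Phi(H,A)&=\frac d{d\theta}\Phi\big(H,A\circ\exp(\theta X_H)\big)\Big|_{\theta=0}.
\end{align*}
An \emph{inscribed triangle} is a non-degenerate triangle $T$ with vertices on $\partial\Omega$. Let $H_1,H_2,H_3$ be the half-planes exterior to its sides, in any order. The sets $\Omega\cap H_i$ are disjoint, since otherwise a vertex would lie between two points of $\Omega$.

Let $\mathcal A^*$ be the set of potentials with the following three properties.
\begin{itemize}
\item[(D1)] $\Phi(H,A)=0$ whenever $\Omega\cap H=\emptyset$.
\item[(D2)] For every inscribed triangle $T$ and every $A\in G$,
$$\Phi(-H_3,A)\leq\Phi(H_1,A)+\Phi(H_2,A)+\int_TW(x,A,0)\,dx .$$
\item[(D3)] For every $H$ which cuts $\Omega$, every $A\in G$, every $c\in\R$ and every affine $\rho$ which is positive on $\ell_H$,
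$$\partial_\rho\Phi(H,A)+c\,\partial_\theta\Phi(H,A)+\int_{\ell_H}\rho\,W\Big(x(s),A,\frac c\rho\,n\otimes n\Big)ds\geq0 .$$
\end{itemize}
The dual functional is
$$J^*(\Phi)=\inf\{\Phi(H,A)+\Phi(-H,A)\;:\;H\text{ cuts }\Omega,\ A\in G\}.$$
The constraints are linear in $\Phi$ and involve no unknown deformation. Thus $\mathcal A^*$ is convex and $J^*$ is concave.

\begin{thm}\label{t:weak}
Assume {\rm(W1)}. Then $J^*(\Phi)\leq J(y)$ for all $\Phi\in\mathcal A^*$ and $y\in U$. In particular, if equality holds for a pair $(y,\Phi)$, then $y$ is a global minimizer of $J$.
\end{thm}

\begin{proof}
Fix $y\in U$ with $J(y)<\infty$. Call $H$ \emph{ruled} if $\ell_H$ is a ruling of $y$, and let $A_H$ be the value of $A_y$ on it. By Theorem \ref{t:dev}, ruled half-planes exist.

\emph{Step 1: a geometric alternative.} If $H$ is ruled and $A=A_H$, then at least one of the following holds.
\begin{itemize}
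\item[(a)] There is an inscribed triangle $T$ with $-H_3=H$ on which $y=A$.
\item[(b)] There are ruled half-planes $H^j\to H$ with $\Omega\setminus H\subset-H^j$.
\end{itemize}
Since $\Omega$ is convex, $y$ is $1$-Lipschitz on $\overline\Omega$. If it agrees with $A$ at two points, it preserves their distance, and so it agrees with $A$ on the segment between them. Thus $K=\{x\in\overline\Omega:y(x)=A(x)\}$ is compact and convex, and it contains $\ell_H$. Fix $x_0\in\ell_H$.

Suppose first that there are non-flat points $x_j\in\Omega\cap H$ tending to $x_0$, and take rulings $\ell_j\ni x_j$. If $\ell_j$ met $\ell_H$, it would lie in $K$. Then $K$ would contain the quadrilateral with diagonals $\ell_j$ and $\ell_H$, and $x_j$ would be flat. So the line of $\ell_j$ misses $\ell_H$, and therefore converges to $\partial H$. Also $\ell_j\subset H$, so the convex set $\Omega\setminus H$ lies strictly on one side of this line. Taking $H^j$ to be the other side gives (b).

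Otherwise all points of $H$ near $x_0$ are flat, so $y=A$ there and $K\cap\overline H$ has interior points. Choose an extreme point $z$ of $K\cap\overline H$ which lies in $H$. If $z\in\Omega$, then $A_y(z)=A$ by continuity. By Theorem \ref{t:dev}, $K$ then contains an open segment through $z$, which is impossible. So $z\in\partial\Omega$, and the triangle spanned by $\ell_H$ and $z$ gives (a).

\emph{Step 2: a smallest counterexample.} Put
$$\mathcal E(H)=\int_{\Omega\cap H}W(x,A_y,B_y)\,dx,\qquad\sigma(H)=\text{length of }\partial\Omega\cap H .$$
Both functions are continuous on the half-planes which cut $\Omega$. Fix $\varepsilon>0$. We shall prove that
\begin{equation}\label{e:claim}
\Phi(H,A_H)<\mathcal E(H)+\varepsilon\sigma(H)\qquad\text{for every ruled }H .
\end{equation}
The theorem follows by adding \eqref{e:claim} for $H$ and $-H$ and letting $\varepsilon\to0$.

Suppose \eqref{e:claim} fails for some $\hat H$. Among the ruled $H$ for which it fails and $\Omega\cap H\subset\hat H$, take a sequence $\hat H_j$ which minimizes the area of $\Omega\cap H$. The values of $A_y$ are bounded, so we may assume $\hat H_j\to H$ and $A_{\hat H_j}\to A$.

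Let $d_j$ be the largest distance from a point of $\overline\Omega\cap\hat H_j$ to $\partial\hat H_j$. If $\Omega\cap H$ were empty, then $d_j\to0$, and $\partial\Phi/\partial p=0$ at $(H,A)$ by (D1). Using (D1) again we would get $\Phi(\hat H_j,A_{\hat H_j})=o(d_j)$, whereas this number is at least $\varepsilon\sigma(\hat H_j)\geq\varepsilon d_j$. So $H$ meets $\Omega$. It misses $\Omega\cap(-\hat H)$, and therefore it cuts $\Omega$.

By continuity, $H$ is ruled, $A_H=A$, and \eqref{e:claim} fails for $H$. By minimality, \eqref{e:claim} holds for every ruled $H'$ with $\Omega\cap H'\subsetneq\Omega\cap H$.

Suppose (a) holds for $H$. Each of $H_1,H_2$ either misses $\Omega$, or is ruled with motion $A$ and satisfies \eqref{e:claim}. Moreover
$$\mathcal E(H)=\mathcal E(H_1)+\mathcal E(H_2)+\int_TW(x,A,0)\,dx,\qquad\sigma(H)\geq\sigma(H_1)+\sigma(H_2),\qquad\sigma(H)>0 .$$
Then (D1) and (D2) give \eqref{e:claim} for $H$, a contradiction. Hence (b) holds.

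\emph{Step 3: blow-up between neighbouring rulings.} Write $\ell_H=\{x(s):s\in I\}$, with $I$ an open interval, and
$$H^j=\{x(s)+rn\;:\;r>\delta_j\rho_j(s)\},\qquad A_j=A_{H^j}.$$
Here $0<\delta_j\to0$, and $\rho_j$ is affine and positive on $I$, with $\sup_I\rho_j=1$. We may assume $\rho_j\to\rho$. The limit is affine, non-negative on $I$ and not zero, so it is positive on $I$. For large $j$ one endpoint of $\ell_H$ is at distance at least $\delta_j/2$ from $H^j$, and hence $\sigma(H)-\sigma(H^j)\geq\delta_j/2$.

Let $I'\subset I$ be a compact interval. For large $j$, the map $\xi_j(s,t)=x(s)+t\delta_j\rho_j(s)n$ sends $\Pi=I'\times(0,1)$ into $(\Omega\cap H)\setminus H^j$, with Jacobian $\delta_j\rho_j$. Put $B_j=B_y\circ\xi_j$. Since \eqref{e:claim} fails for $H$ and holds for $H^j$,
\begin{equation}\label{e:quot}
\frac{\Phi(H,A)-\Phi(H^j,A_j)}{\delta_j}\geq\frac\varepsilon2+\int_\Pi\rho_j\,W(\xi_j,A_y\circ\xi_j,B_j)\,ds\,dt .
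\end{equation}
Integrating \eqref{e:dA} across the strip gives, for a.e.\ $s\in I'$,
\begin{equation}\label{e:across}
\frac{A_j-A}{\delta_j}=\rho_j(s)\int_0^1(R_y\circ\xi_j)\,X_{\xi_j,\,B_jn}\,dt .
\end{equation}
Thus $|A_j-A|\leq C\delta_j\|B_j\|_{L^2(\Pi)}$, and the left side of \eqref{e:quot} is at most $C(1+\|B_j\|_{L^2(\Pi)})$. By (W1), $B_j$ is bounded in $L^2(\Pi)$. Along a diagonal subsequence, $(A_j-A)/\delta_j\to\dot A$, and $B_j\rightharpoonup B$ in $L^2(\Pi)$ for every $I'$. Also $A_y\circ\xi_j\to A$ uniformly on $\Pi$.

Let $R$ be the linear part of $A$ and let $\tau=x'(s)$. Since $\nu\circ\xi_j$ tends uniformly to a constant, its derivative
$$\partial_s(\nu\circ\xi_j)=-(R_y\circ\xi_j)\,B_j(\tau+t\delta_j\rho_j'n)$$
tends to zero in distributions. Hence $B\tau=0$, that is, $B=\kappa(s,t)\,n\otimes n$. In the limit, \eqref{e:across} becomes
$$\dot A=\Big(\rho(s)\int_0^1\kappa\,dt\Big)RX_H\qquad\text{for a.e. }s\in I .$$
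So the bracket is a constant $c$, and $\dot A=cRX_H$. The left side of \eqref{e:quot} therefore tends to $-\partial_\rho\Phi-c\,\partial_\theta\Phi$ at $(H,A)$. On the right side we use \eqref{e:ym}, and then Jensen's inequality in $t$. This yields
$$-\partial_\rho\Phi(H,A)-c\,\partial_\theta\Phi(H,A)\geq\frac\varepsilon2+\int_{I'}\rho\,W\Big(x(s),A,\frac c\rho\,n\otimes n\Big)ds .$$
Letting $I'$ increase to $I$ contradicts (D3).
\end{proof}

\section{The exact duality principle}

We now show that these lower bounds reach the minimum.

\begin{thm}\label{t:main}
Let $\Omega\subset\R^2$ be open, bounded and convex, and assume {\rm(W1)} and {\rm(W2)}. Then
$$\inf_{y\in U}J(y)=\sup_{\Phi\in\mathcal A^*}J^*(\Phi)$$
in $[0,+\infty]$, and the infimum is attained when it is finite. The supremum may be restricted to potentials of class $C^\infty$. If $W$ does not depend on $A$, it may be further restricted to potentials which do not depend on $A$.
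\end{thm}

\begin{proof}
We define a value function for a slightly smaller and softer plate. Every small rigid displacement of this function satisfies an integrated form of the constraints, and the average over these displacements is smooth.

\emph{Step 1: the smaller plates.} Let $G_2\subset G$ be the group of orientation preserving motions of $\R^2$, acting trivially on $z_3$. An element $\bg=(g,h)$ of $\Gamma=G_2\times G$ acts by
$$\bg y=h\circ y\circ g^{-1},\qquad\bg(x,A,B)=(gx,\,hAg^{-1},\,QBQ^T),\qquad\bg(H,A)=(gH,\,hAg^{-1}),$$
where $Q$ is the linear part of $g$. The first action maps $U(\omega)$ onto $U(g\omega)$, and transforms the triple $(x,A_y,B_y)$ by the second. The third is transitive on $\HH\times G$.

By lower semicontinuity there are finite continuous functions $0\leq W_k\uparrow W$. We choose them to satisfy the lower bounds assumed for $W$, and to be independent of $A$ if $W$ is. They need not be convex. Choose open convex sets $\omega_k\uparrow\Omega$, compact convex sets $K_k\subset\Omega$, and compact neighbourhoods $\Gamma_k$ decreasing to the identity of $\Gamma$, such that $g\overline{\omega}_k\subset K_k$ for all $\bg\in\Gamma_k$. For $x\in\overline\omega_k$ put
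$$V_k(x,A,B)=\min_{\bg\in\Gamma_k}W_k\big(\bg(x,A,B)\big),\qquad m_k=\inf_{y\in U(\omega_k)}\int_{\omega_k}V_k(x,A_y,B_y)\,dx .$$
The functions $V_k$ are continuous, increase pointwise to $W$, and satisfy the same kind of lower bounds as $W$, uniformly in $k$.

Let $m=\liminf m_k$. We claim that
\begin{equation}\label{e:limit}
\text{if }m<\infty,\text{ then }J(y)\leq m\text{ for some }y\in U .
\end{equation}
Along a subsequence, take $y_k\in U(\omega_k)$ whose energies tend to $m$. If $W$ does not depend on $A$, translate them so that they vanish at a fixed point. By (W1) and (W2), the norms $\|y_k\|_{W^{2,2}(\omega_k)}$ are bounded. A further subsequence converges weakly in $W^{2,2}_{loc}$ to some $y\in U$, with $A_{y_k}\to A_y$ a.e.\ and $B_{y_k}\rightharpoonup B_y$ in $L^2_{loc}$. Since $V_k\geq V_j$ on $\omega_j$ for $k\geq j$, inequality \eqref{e:ym} gives
$$m\geq\int_{\omega_j}\int V_j(x,A_y(x),B)\,d\mu_x(B)\,dx\qquad\text{for all }j .$$
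Monotone convergence and Jensen's inequality now give $m\geq J(y)$.

In view of \eqref{e:limit} and Theorem \ref{t:weak}, it remains to find, for each $k$, a smooth $\Phi\in\mathcal A^*$ with $J^*(\Phi)\geq m_k$. Fix $k$, and write $\omega,K,V$ for $\omega_k,K_k,V_k$.

\emph{Step 2: the potential.} For $(H,A)\in\HH\times G$ define
\begin{equation}\label{e:value}
\varphi(H,A)=\inf\Big\{\int_{\omega\cap H}V(x,A_y,B_y)\,dx\;:\;y\in U(\omega),\ y=A\text{ on }\omega\cap(-H)\Big\}.
\end{equation}
The competitor $y=A$ shows that $\varphi$ is locally bounded. The constraint in \eqref{e:value} defines a closed subset of the Polish space $\HH\times G\times U(\omega)$, and the integral is lower semicontinuous there by Fatou's lemma. So the sets $\{\varphi<a\}$ are projections of Borel sets. They are therefore analytic, and the integrands below are measurable.

For $\bg\in\Gamma_k$ put $\varphi^{\bg}=\varphi\circ\bg^{-1}$. This is the function \eqref{e:value} for the domain $g\omega\subset K$ and the density $V\circ\bg^{-1}$. By the definition of $V$,
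\begin{equation}\label{e:dom}
0\leq V\circ\bg^{-1}\leq W_k\leq W\qquad\text{for }x\in g\omega .
\end{equation}
Let $\eta\geq0$ be smooth, supported in $\Gamma_k$, and of integral one for a left Haar measure. Set
$$\Phi(H,A)=\int_\Gamma\varphi^{\bg}(H,A)\,\eta(\bg)\,d\bg .$$
For fixed $(H,A)$, the function
$$\bg_1\mapsto\Phi(\bg_1(H,A))=\int_\Gamma\varphi(\bg^{-1}(H,A))\,\eta(\bg_1\bg)\,d\bg$$
is smooth. The action is transitive, so $\Phi\in C^\infty(\HH\times G)$. If $W$ does not depend on $A$, neither do $V$, $\varphi$ and $\Phi$.

If $y_1$ and $y_2$ compete in $\varphi(H,A)$ and $\varphi(-H,A)$, then $y_1+y_2-A$ belongs to $U(\omega)$, and it equals $y_1$ in $H$ and $y_2$ in $-H$. Hence $\varphi(H,A)+\varphi(-H,A)\geq m_k$ for all $(H,A)$. Averaging gives $J^*(\Phi)\geq m_k$.

\emph{Step 3: conditions {\rm(D1)} and {\rm(D2)}.} If $\Omega\cap H=\emptyset$, every $\varphi^{\bg}(H,A)$ is zero, which gives (D1). For an inscribed triangle $T$, let $y_i$ compete in $\varphi^{\bg}(H_i,A)$, $i=1,2$. Since the three sets $\Omega\cap H_i$ are disjoint, the map $y_1+y_2-A$ equals $y_i$ in $H_i$ for $i=1,2$, and equals $A$ on the rest of $g\omega$. So it competes in $\varphi^{\bg}(-H_3,A)$. By \eqref{e:dom} and $W\geq0$, each $\varphi^{\bg}$ satisfies (D2), and hence so does $\Phi$.

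\emph{Step 4: condition {\rm(D3)}.} Fix $H,A,c,\rho$ as in (D3), with $\ell_H=\{x(s):s\in I\}$. Let $n_t$ be the inner normal of $H_t$. Let $A_t\in G$, with linear part $R_t$, solve
$$\dot A_t=c\,R_tX_{H_t},\qquad A_0=A .$$
Put $\xi(s,t)=x(s)+t\rho(s)n$. Since $K$ is compact in $\Omega$, there are a compact interval $I'\subset I$ and $t_1>0$ such that
$$K\cap\partial H_t\subset\xi(I',t)\subset\Omega\qquad\text{for }0\leq t\leq t_1 .$$
As $\rho$ is positive on $I'$, the sets $K\cap H_t$ decrease with $t$. Moreover $(K\cap H)\setminus H_t$ lies in the strip $\Sigma_t=\xi(I'\times[0,t])$.

Fix $t\in(0,t_1]$. Define $\chi(x(s)+rn)=r/\rho(s)$ on $\Sigma_t$, and put $\chi=0$ on $K\setminus H$ and $\chi=t$ on $K\cap H_t$. Then $\chi$ is Lipschitz on $K$. Consider
$$y_t(x)=A_{\chi(x)}(x),\qquad x\in K .$$
A point $x\in\Sigma_t$ lies on the axis $\partial H_{\chi(x)}$, so $\dot A_{\chi(x)}(x)=0$. It follows that $\partial_\alpha y_t=R_\chi e_\alpha$. Thus $y_t$ is an isometry of class $W^{2,\infty}$ with $A_{y_t}=A_\chi$, and $B_{y_t}=c\,n_\chi\otimes\nabla\chi$ by \eqref{e:dA}. It is a piece of a cone or a cylinder which joins the motions $A$ and $A_t$.

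If $y'$ competes in $\varphi^{\bg}(H_t,A_t)$, then $y_t+y'-A_t$ equals $y'$ in $H_t$ and $y_t$ on the rest of $g\omega$. So it competes in $\varphi^{\bg}(H,A)$. By \eqref{e:dom},
$$\varphi^{\bg}(H,A)\leq\varphi^{\bg}(H_t,A_t)+\int_{\Sigma_t}W_k\big(x,A_\chi,c\,n_\chi\otimes\nabla\chi\big)\,dx .$$
The last term does not depend on $\bg$, so the same inequality holds for $\Phi$. Divide it by $t$ and let $t\to0$. The Jacobian of $\xi$ is $\rho$, the density $W_k$ is continuous, and $\nabla\chi-n/\rho\to0$ uniformly on $\Sigma_t$. Therefore
$$0\leq\partial_\rho\Phi(H,A)+c\,\partial_\theta\Phi(H,A)+\int_{I'}\rho\,W_k\Big(x(s),A,\frac c\rho\,n\otimes n\Big)ds .$$
Since $0\leq W_k\leq W$, this implies (D3).
\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{t:main}, a deformation $y$ of finite energy is a global minimizer if and only if, for each $\varepsilon>0$, some smooth $\Phi\in\mathcal A^*$ satisfies $J^*(\Phi)\geq J(y)-\varepsilon$. Likewise, there is no deformation of finite energy if and only if $J^*$ is unbounded above on $\mathcal A^*$.
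\end{remark}

\section{A duality principle for the von K\'arm\'an plate under large loads}

For a free plate, the error in Theorem \ref{t:gap} persists as the load grows. In that limit a potential of only two variables gives the exact value.

\begin{thm}\label{t:vk}
Let $\Omega$ be open, bounded and convex, and let $P\in L^2(\Omega)$ be orthogonal to the affine functions. For $H=\{x\cdot n>p\}$ define the moment of the load and the bending stiffness by
$$M(H)=\int_{\Omega\cap H}P\,(x\cdot n-p)\,dx,\qquad d(n)=\DD(n\otimes n):(n\otimes n).$$
Let $\mathcal B^*$ be the convex set of $\Psi\in C^1(\HH)$ such that $\Psi(H)=0$ if $\Omega\cap H=\emptyset$, $\Psi(-H_3)\geq\Psi(H_1)+\Psi(H_2)$ for every inscribed triangle, and
\begin{equation}\label{e:mans}
-\partial_\rho\Psi(H)\geq\frac{M(H)^2}{2d(n)}\Big(\int_{\ell_H}\frac{ds}\rho\Big)^{-1}
\end{equation}
for every $H$ which cuts $\Omega$ and every affine $\rho$ positive on $\ell_H$, with $1/\infty=0$. Then, for the free plate,
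$$\lim_{\lambda\to\infty}\lambda^{-2}\inf E_{\lambda P}=-\inf_{\Psi\in\mathcal B^*}\ \sup_{H\text{ cuts }\Omega}\big(\Psi(H)+\Psi(-H)\big).$$
\end{thm}

\begin{proof}
We first identify the limit, by the standard argument of \cite{FJM2}, with
$$E_\infty=\inf\Big\{\int_\Omega\big(\tfrac12\DD\nabla^2v:\nabla^2v-Pv\big)dx\;:\;v\in W^{2,2}(\Omega),\ \det\nabla^2v=0\Big\}.$$
If $\det\nabla^2v=0$, then \eqref{e:gauss} and Saint-Venant's compatibility theorem give $u\in W^{1,2}$ with $e(u)=-\frac12\nabla v\otimes\nabla v$. The pairs $(\lambda^2u,\lambda v)$ show that $\lambda^{-2}\inf E_{\lambda P}\leq E_\infty$. Conversely, let $(\lambda^2u_\lambda,\lambda v_\lambda)$ have non-positive energy. As in Step 2 of Theorem \ref{t:gap}, the functions $v_\lambda$ are bounded in $W^{2,2}$ modulo affine functions, and their weak limits satisfy $\det\nabla^2v=0$. Lower semicontinuity gives the opposite inequality in the limit.

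Next we show that
\begin{equation}\label{e:same}
\{B_y\;:\;y\in U\}=\{\nabla^2v\;:\;v\in W^{2,2}(\Omega),\ \det\nabla^2v=0\}.
\end{equation}
For $y\in U$ the tensor $B_y$ has zero curl and zero determinant \cite{Pa,FJM2}, which gives one inclusion. For the other we use the following result of \cite{Li}. On a simply connected plane domain, if $\Xi_1,\Xi_2\in L^2$ are skew-symmetric $3\times3$ matrix fields with $\Xi_{2,1}-\Xi_{1,2}+\Xi_1\Xi_2-\Xi_2\Xi_1=0$, then $R_{,\alpha}=R\,\Xi_\alpha$ has a solution $R\in W^{1,2}_{loc}$ with values in $SO(3)$. This applies to $\Xi_\alpha=e_3\otimes\nabla v_{,\alpha}-\nabla v_{,\alpha}\otimes e_3$. Then $(Re_1)_{,2}=(Re_2)_{,1}$, so $Re_\alpha=y_{,\alpha}$ for some $y\in U$, and $B_y=\nabla^2v$.

We now write the load as a spontaneous curvature. For $j=0,1$, each function in $W_0^{j,2}(\Omega)$ with zero mean is the divergence of a field in $W_0^{j+1,2}(\Omega;\R^2)$ \cite[Section III.3]{Ga}. So $P=\operatorname{div}\mathbf q$ with $\mathbf q\in W_0^{1,2}$, and $\int\mathbf q=-\int xP=0$. Repeating this for each component of $\mathbf q$ and symmetrizing, we find $Z\in W_0^{2,2}(\Omega;\mathbb S)$ with $\operatorname{div}\operatorname{div}(\DD Z)=P$. Extended by zero, $Z$ is continuous on $\R^2$. Integration by parts gives
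$$\int_\Omega Pv\,dx=\int_\Omega\DD Z:\nabla^2v\,dx,\qquad M(H)=\int_{\ell_H}\DD Z:(n\otimes n)\,ds .$$

Apply Theorem \ref{t:main} to $W=\frac12\DD(B-Z):(B-Z)$, and put $W_0=\frac12\DD Z:Z$. By \eqref{e:same}, $\inf J=E_\infty+\int_\Omega W_0$. Write the potentials as
$$\Phi(H)=\int_{H}W_0\,dx-\Psi(H).$$
The first term is of class $C^1$, because $W_0$ is continuous with compact support. Conditions (D1) and (D2) become the first two conditions on $\Psi$, and (D3) becomes
\begin{equation}\label{e:quad}
-\partial_\rho\Psi(H)-cM(H)+\frac{d(n)}2\int_{\ell_H}\frac{c^2}\rho\,ds\geq0\qquad\text{for all }c\in\R,
\end{equation}
which is \eqref{e:mans}. Finally, $J^*(\Phi)=\int_\Omega W_0-\sup_H(\Psi(H)+\Psi(-H))$.
\end{proof}

\section{Global minimizers for a disc with a coated rim}

Our last result shows the principle at work in the fully non-linear model. The potential is rotationally symmetric, although the minimizer it certifies is not. We say that $y$ is \emph{cylindrical} on a set if $B_y=\kappa(x\cdot n)\,n\otimes n$ there, for a fixed unit vector $n$.

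\begin{thm}\label{t:disc}
Let $\Omega$ be the unit disc, let $\zeta$ be the indicator function of the rim $\{|x|>r_0\}$, and let
$$J(y)=\frac12\int_\Omega|B_y-\zeta\,\mathrm{Id}|^2dx,\qquad y\in U .$$
For every integer $m\geq3$ there is $r_0\in(0,1)$ with the following property. The functional $J$ has a global minimizer which is flat on an inscribed regular $m$-gon and cylindrical, with positive curvature, on each of the $m$ remaining segments. No deformation which is cylindrical on the whole disc is a minimizer.
\end{thm}

\begin{proof}
On the circle $|x|=r_0$ we define the density by $W=\frac12\min_{0\leq t\leq1}|B-t\,\mathrm{Id}|^2$. Then (W1) holds, and no integral over a region or a chord is affected.

Write $r_0=\cos\alpha_0$, and let $H=\{x\cdot n>\cos\alpha\}$ with $0<\alpha<\pi$. The chord $\ell_H$ has length $2\sin\alpha$, and its part in the rim has length
$$M(\alpha)=2\sin\alpha-2\sqrt{(\sin^2\alpha-\sin^2\alpha_0)_+}\,.$$
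The function $g=M^2/4$ is continuous and satisfies $g(\pi-\alpha)=g(\alpha)$. It increases strictly on $[0,\alpha_0]$ and decreases strictly on $[\alpha_0,\pi/2]$.

For a cylindrical deformation, the best curvature on $\ell_H$ is $\kappa=M/(2\sin\alpha)$. Compared with the flat state, it lowers the energy between the chords $\alpha$ and $\alpha+d\alpha$ by $g\,d\alpha$. Put $\beta=\pi/m$. Let $y_m$ be flat on the regular $m$-gon and have this curvature on the $m$ segments. Then
\begin{equation}\label{e:flaps}
J(y_m)=\int_\Omega\zeta\,dx-m\int_0^\beta g\,d\alpha,
\end{equation}
while every deformation which is cylindrical on $\Omega$ has energy at least $\int_\Omega\zeta-\int_0^\pi g$.

Let $\Delta(\alpha)=\alpha g(\alpha)-\int_0^\alpha g$. If $\alpha_0=\beta$, then $\Delta(\beta)>0$. For small $\alpha_0$ we have $g(\beta)=O(\alpha_0^4)$ and $\int_0^\beta g\geq\alpha_0^3/4$, so $\Delta(\beta)<0$. Fix $\alpha_0\in(0,\beta)$ with $\Delta(\beta)=0$. Since $d\Delta=\alpha\,dg$, the function $\Delta$ first increases and then decreases on $[0,\beta]$, so it is non-negative there. Hence $\alpha^{-1}\int_0^\alpha g$ increases on $(0,\beta]$ to the value $g(\beta)$.

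Define $\psi\in C^1([0,\pi])$ by $\psi(0)=0$, with $\psi'=g(\beta)$ on $[\beta,\pi-\beta]$ and $\psi'=g$ elsewhere. Then $\psi'\geq g$. The function $\delta(\alpha)=g(\beta)\alpha-\psi(\alpha)$ satisfies
$$\delta\geq0\text{ on }[0,\pi-\beta],\qquad\delta(\pi-\alpha)=-\delta(\alpha),\qquad\delta(\alpha)/\alpha\text{ decreases on }(0,\beta].$$
Put $\Psi(H)=\psi(\alpha)$, with $\alpha=0$ if $H$ misses $\Omega$ and $\alpha=\pi$ if $H\supset\Omega$, and let
$$\Phi(H)=\int_{\Omega\cap H}\zeta\,dx-\Psi(H).$$
Since $\psi'=\sin^2\alpha$ near $0$ and $\pi$, this potential is of class $C^1$. It satisfies (D1).

The half-planes of an inscribed triangle have angles with $\alpha_1+\alpha_2+\alpha_3=\pi$, and (D2) says that $\delta(\alpha_1)+\delta(\alpha_2)+\delta(\alpha_3)\geq0$. This is clear if no angle exceeds $\pi-\beta$. If $\alpha_3>\pi-\beta$, say, it reads $\delta(\alpha_1)+\delta(\alpha_2)\geq\delta(\alpha_1+\alpha_2)$, which holds because $\delta(\alpha)/\alpha$ decreases.

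Condition (D3) has the form \eqref{e:quad} with $d(n)=1$. Let $\rho_0$ be the value of $\rho$ at the midpoint of the chord. Then $-\partial_\rho\Psi=\rho_0\psi'/\sin\alpha$, and $\int ds/\rho\geq2\sin\alpha/\rho_0$ by Jensen's inequality. So the left side of \eqref{e:quad} is at least
$$\frac{\rho_0}{\sin\alpha}\,\frac{M^2}4-cM+\frac{\sin\alpha}{\rho_0}\,c^2\geq0 .$$

Thus $\Phi\in\mathcal A^*$, and $J^*(\Phi)=\int_\Omega\zeta-\pi g(\beta)$. By \eqref{e:flaps} and $\Delta(\beta)=0$, this number is $J(y_m)$. Theorem \ref{t:weak} shows that $y_m$ is a global minimizer. The last assertion follows from $\int_0^\pi g<\psi(\pi)=\pi g(\beta)$.
\end{proof}

\section{Conclusion}

Duality in the membrane stress can miss the minimum energy of a von K\'arm\'an plate by any factor. For an inextensible plate on a bounded convex domain, under (W1) and (W2), a concave dual problem posed on chords has no gap. Its unknown is a function of eight real variables, or of two when the density does not depend on position and orientation in space.

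For the von K\'arm\'an model, our principle is exact only in the large load limit of a free plate. We do not prove that the dual supremum is attained in general, and we do not treat non-convex domains.

\end{document}
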